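\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mB}{\mathbb B}
\newcommand{\mD}{\mathbb D}
\newcommand{\mE}{\mathbb E}
\newcommand{\mH}{\mathbb H}
\newcommand{\mL}{\mathbb L}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mS}{\mathbb S}
\newcommand{\mU}{\mathbb U}
\newcommand{\mV}{\mathbb V}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\tQ}{\tilde{\mathbb Q}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
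\newcommand{\bR}{\mathbf R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title[Sharp large deviation principles of nonlinear filtering]{Sharp large deviation principles of nonlinear filtering for McKean-Vlasov stochastic differential equations with unbounded sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear filter of a McKean-Vlasov signal as the signal-to-noise ratio tends to zero. The signal has coefficients of linear growth, the observation noise is Brownian and independent of the signal, and the sensor is locally bounded with finite mean energy. First, we give a scalar condition which is necessary and sufficient for the normalized and the unnormalized filter to satisfy a large deviation principle with a good rate function. The principle then holds in total variation. The condition is satisfied if the $L^2$-norm of the sensor along the signal has all exponential moments. Next, we consider sensors which are relatively continuous at infinity, such as bounded sensors, injective linear sensors and polynomials in one variable. For them the moment condition is also necessary, and we find all speeds at which a moderate deviation principle holds in total variation. If moreover no exponential moment is finite, we obtain the exact logarithmic asymptotics of a deviation of fixed size.
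\end{abstract}

\maketitle

\section{Introduction}

A nonlinear filter is the conditional law of a hidden signal given a noisy observation of it. Here the signal $X$ solves a McKean-Vlasov stochastic differential equation (SDE for short), so its coefficients depend on its own law. The filtering theory of such equations was developed by Sen and Caines \cite{sc} for independent noises and by Liu and Qiao \cite{lq} for correlated noises. If the sensor $h$ is multiplied by $\sqrt\e$ and $\e\to0$, the filter approaches the law of the signal. It is then natural to ask how unlikely a deviation from this law is.

Large deviation principles (LDPs for short) in this regime go back to Xiong \cite{x}. Maroulas and Xiong \cite{mx} treated models with fractional Brownian motion, and Maroulas, Pan and Xiong \cite{mpx} treated models with L\'evy noise. The work closest to ours is that of Qiao and Zhu \cite[Theorems 4.2 and 4.3]{qz}. For a McKean-Vlasov signal with Lipschitz coefficients and a \emph{bounded} sensor, they proved LDPs in the weak topology for the solutions of the Zakai and Kushner-Stratonovich equations. The small noise regimes of \cite{h,pz,rba} are different, and \cite{rba} surveys the various limits.

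To our knowledge, the available results give sufficient conditions only. Moreover, a bounded sensor excludes the linear, quadratic and cubic sensors. We show that these three behave in three different ways. We keep the model of \cite{qz}, with independent Brownian observation noise, but we only ask for signal coefficients of linear growth and a locally bounded sensor of finite mean energy. Set
$$
\lambda_*:=\sup\Big\{\lambda\geq0:\ \mE\exp\Big[\lambda\Big(\int_0^T|h(t,X_t)|^2\dif t\Big)^{1/2}\Big]<\infty\Big\}.
$$
All rate functions below have compact level sets. Our results are the following.

\begin{enumerate}
\item The LDP holds if and only if the terminal mass of the unnormalized filter is exponentially tight under the original probability. In that case it holds in total variation, under both the original and the reference probability (Theorem \ref{t1}).
\item The condition $\lambda_*=\infty$ is sufficient. Under a relative continuity condition $(\mathbf H_3)$ on $h$, which every bounded sensor satisfies, it is also necessary. More precisely, the large deviation bounds then hold up to the level $\lambda_*^2/2$ and no further (Theorem \ref{t2}).
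\item Under $(\mathbf H_3)$, if $\lambda_*=0$, a deviation of fixed size has probability $e^{-(1+o(1))\Gamma(\e)}$ for an explicit $\Gamma(\e)=o(1/\e)$ (Theorem \ref{t3}). For a Brownian signal and the cubic sensor, $\Gamma(\e)$ is of order $\e^{-1/2}$.
\item Under $(\mathbf H_3)$, the moderate deviation principle in total variation holds at a speed $1\ll v_\e\ll1/\e$ if and only if $v_\e=o(\Gamma(\e))$ (Theorem \ref{t4}).
\end{enumerate}

Instead of the weak convergence approach of \cite{qz}, we regard the log-likelihood as one Gaussian vector in a Banach space. Several ingredients are borrowed. Truncating a likelihood ratio is a standard device in Gaussian testing (cf.\ \cite{is}), and exponential approximation is classical (cf.\ \cite[Section 4.2]{dz}). Ehrhard's inequality was applied to sublevel sets of convex functions by Kwapie\'n \cite{k} and by Paouris and Valettas \cite{pv}. Theorem \ref{t4} is in the spirit of Ledoux's criterion \cite{l} for sums of independent vectors.

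Section \ref{pre} fixes the notation and recalls two Gaussian results. Section \ref{fil} describes the filtering problem and proves three estimates. The main theorems are stated in Section \ref{main} and proved in Sections \ref{p1}--\ref{p3}. Section \ref{ex} contains examples.

Throughout, $C$ and $c$ stand for positive constants which do not depend on $\e$ and need not be the same at each occurrence.

\section{Preliminaries}\label{pre}

This section collects the notation and the general facts that we need.

\subsection{Notation}
Let $\mathcal P_2(\mR^n)$ be the space of probability measures $\mu$ with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$, under the $2$-Wasserstein metric. Put $\mS:=\mR^n\times\mathcal P_2(\mR^n)$. Let $\mathcal M(\mS)$ be the Polish space of finite measures on $\mS$ under weak convergence, and let $\mU:=C([0,T],\mathcal M(\mS))$. We call the usual topology of $\mU$ the \emph{weak topology}. On the space $\mV$ of differences of elements of $\mU$ we use the norm
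$$
\|\zeta\|_{\TV}:=\sup_{t\leq T}\sup_{|F|\leq1}|\zeta_t(F)|.
$$
It induces a finer topology on $\mU$, the \emph{total variation topology}.

Let $\mH:=L^2([0,T],\mR^m)$, with inner product $\la\cdot,\cdot\ra$, norm $\|\cdot\|$ and balls $S_R:=\{\|\psi\|\leq R\}$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi:=1-\Phi$. Recall that
\begin{equation}\label{cher}
\bar\Phi(u)\leq e^{-qu+q^2/2},\qquad u\in\mR,\ q\geq0.
\end{equation}
We set $\inf\emptyset=\infty$.

\subsection{Large deviations below a level}
\begin{definition}
Let $\gamma\in[0,\infty]$. Random elements $U^\e$ of a metric space satisfy the \emph{LDP below the level $\gamma$} with rate function $I\geq0$ if the following hold.

$(i)$ The set $\{I\leq\beta\}$ is compact for every $\beta<\gamma$.

$(ii)$ $\limsup_{\e\to0}\e\log\mathrm{Prob}(U^\e\in\cF)\leq-(\gamma\wedge\inf_\cF I)$ for every closed set $\cF$.

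$(iii)$ $\liminf_{\e\to0}\e\log\mathrm{Prob}(U^\e\in\cO)\geq-I(u)$ whenever $\cO$ is open, $u\in\cO$ and $I(u)<\gamma$.

For $\gamma=\infty$ this is the usual LDP with a good rate function, and we just say \emph{LDP}. The LDP \emph{with speed $v_\e$} is obtained by writing $v_\e^{-1}\log$ for $\e\log$.
\end{definition}

The contraction principle remains valid below a level. Indeed, let $\Theta$ be continuous and $I'(\zeta):=\inf_{\Theta^{-1}(\zeta)}I$. Then $(ii)$ and $(iii)$ for $\Theta(U^\e)$ follow by taking preimages. If $I'(\zeta)\leq\beta<\gamma$, the nested compact sets $\Theta^{-1}(\zeta)\cap\{I\leq\beta'\}$, $\beta<\beta'<\gamma$, have a common point. So $\{I'\leq\beta\}=\Theta(\{I\leq\beta\})$ is compact.

\subsection{Two results on Gaussian measures}
\begin{theorem}[{\cite[Section 3.4]{ds}}]\label{sch}
Let $\mB$ be a separable Banach space and $\cK:\mH\to\mB$ a bounded linear map. Let $M$ be a random element of $\mB$ such that $\phi(M)$ has law $N(0,\|\cK^*\phi\|^2)$ for all $\phi\in\mB^*$. If $v_\e\to\infty$, then $M/\sqrt{v_\e}$ satisfies the LDP with speed $v_\e$ and rate function
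\begin{equation}\label{J}
J(f):=\inf\{\tfrac12\|\psi\|^2:\cK\psi=f\}.
\end{equation}
In particular, $\{J\leq R^2/2\}=\cK S_R$ is compact.
\end{theorem}

\begin{theorem}[Ehrhard \cite{e}]\label{ehr}
Let $\mathcal N$ be the standard Gaussian measure on $\mR^N$. If $A_1,A_2$ are convex sets with $\mathcal N(A_i)\geq\Phi(u_i)$, $u_i\in\mR$, and $0<\theta<1$, then
$$
\mathcal N(\theta A_1+(1-\theta)A_2)\geq\Phi(\theta u_1+(1-\theta)u_2).
$$
\end{theorem}

\section{The nonlinear filtering problem}\label{fil}

In this section, we set up the model, write both filters as continuous images of the likelihood, and estimate the likelihood.

\subsection{The signal-observation system}
Fix $T>0$. Let $(B,W)$ be a $(d+m)$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t),\mQ)$ with the usual conditions. For $0<\e<1$ consider
\begin{equation}\label{sys}
\begin{cases}
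\dif X_t=b_1(t,X_t,\mu_t)\dif t+\sigma_1(t,X_t,\mu_t)\dif B_t,&X_0=x_0\in\mR^n,\\
\dif Y^\e_t=\sqrt\e\,b_2(t,X_t,\mu_t)\dif t+\sigma_2(t)\dif W_t,&Y^\e_0=0\in\mR^m,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $X_t$ and the coefficients are Borel measurable. The next two hypotheses are in force throughout the paper.

\begin{itemize}
\item[$(\mathbf H_1)$] $|b_1(t,x,\mu)|+\|\sigma_1(t,x,\mu)\|\leq C(1+|x|+\|\mu\|)$. The process $X$ is a continuous adapted solution of the first equation in \eqref{sys}, is independent of $W$, and satisfies $\sup_t\mE|X_t|^2<\infty$.
\item[$(\mathbf H_2)$] $\sigma_2(t)$ is invertible, and $\sigma_2,\sigma_2^{-1}$ are bounded. The sensor $h(t,x):=\sigma_2^{-1}(t)b_2(t,x,\mu_t)$ is bounded on bounded sets, and $\mE\int_0^T|h(t,X_t)|^2\dif t<\infty$.
\end{itemize}
By $(\mathbf H_1)$, $\sup_t|X_t|$ has all moments and $t\mapsto\mu_t$ is continuous. The third hypothesis, relative continuity at infinity, is used only where we say so.
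\begin{itemize}
\item[$(\mathbf H_3)$] For every $\eta>0$ there are $\delta\in(0,1]$ and $C_\eta<\infty$ such that
$$
|h(t,y)-h(s,x)|\leq\eta|h(s,x)|+C_\eta\quad\text{if }|t-s|\leq\delta\text{ and }|y-x|\leq\delta(1+|x|).
$$
\end{itemize}

\begin{remark}\label{rem}
Every bounded measurable $h$ satisfies $(\mathbf H_3)$, so all three hypotheses hold in the setting of \cite{qz}. Also, $(\mathbf H_3)$ holds if
$$
h(t,x)=|x|^p\phi(t,x/|x|)+o(|x|^p)\quad\text{as }|x|\to\infty,\text{ uniformly in }t,
$$
where $p>0$ and $\phi$ is continuous and nowhere zero. This covers injective linear maps and polynomials in one variable.

Conversely, $(\mathbf H_3)$ forces polynomial growth. Take $\eta=1$ and join $0$ to $x$ by $O(\log(2+|x|))$ admissible steps. Each step at most doubles $|h|+C_1$.
\end{remark}

Set $\tilde W^\e_t:=W_t+\sqrt\e\int_0^th(s,X_s)\dif s$. This process generates the same filtration as $Y^\e$. Define the reference probability by
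$$
\dif\tQ^\e:=\exp\Big\{-\sqrt\e\int_0^Th(s,X_s)\cdot\dif W_s-\frac\e2\int_0^T|h(s,X_s)|^2\dif s\Big\}\dif\mQ.
$$
The Cameron-Martin theorem, applied conditionally on $X$, shows that $\tQ^\e$ is a probability. Under it $X$ keeps its law, and $\tilde W^\e$ is a Brownian motion independent of $X$.

\subsection{The likelihood and the two filters}
Let $\nu$ be the law of $X$ on $C([0,T],\mR^n)$. For a path $x$ put $H(x):=h(\cdot,x_\cdot)\in\mH$. We use the separable Banach spaces
$$
\mB_p:=L^p(\nu;C[0,T]),\quad p=1,2,\qquad\mL:=C([0,T],L^1(\nu)),
$$
whose norms satisfy $\|f\|_\mL\leq\|f\|_{\mB_1}\leq\|f\|_{\mB_2}$. Define the bounded operator $\cK:\mH\to\mB_2$ by $(\cK\psi)_t(x):=\la H(x),\psi1_{[0,t]}\ra$.

Let $w$ be the coordinate process on $C([0,T],\mR^m)$, with Wiener measure $\bP$, expectation $\bE$ and augmented filtration $(\mathscr W_t)$. Using jointly measurable versions which are continuous in $t$, set
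$$
M_t(x):=\int_0^tH_s(x)\cdot\dif w_s,\qquad G^\e_t(x):=\sqrt\e M_t(x)-\frac\e2\int_0^t|H_s(x)|^2\dif s,
$$
$$
\Lambda^\e:=e^{G^\e},\qquad Z^\e_t:=\nu(\Lambda^\e_t).
$$
We also fix an orthonormal basis $(e_k)$ of $\mH$ and put $\xi_k:=\int_0^Te_k\cdot\dif w$.

\begin{lemma}\label{gau}
Under $\bP$, the vector $M$ and the operator $\cK$ satisfy the assumptions of Theorem \ref{sch} in $\mB_2$. The family $G^\e$ satisfies the LDP in $\mB_1$ with rate function \eqref{J}. Moreover, $\bE\|\Lambda^\e\|_{\mB_1}<\infty$.
\end{lemma}
\begin{proof}
Doob's inequality gives $\bE\|M\|^2_{\mB_2}\leq4\nu(\|H\|^2)$. By martingale convergence, $\bE[M|\xi_1,\dots,\xi_N]=\sum_{k\leq N}\xi_k\cK e_k$ tends to $M$, which proves the first claim. The second follows because $G^\e-\sqrt\e M$ is deterministic and has $\mB_1$-norm $\e\nu(\|H\|^2)/2$. Finally, Doob's $L\log L$ inequality gives $\bE\sup_t\Lambda^\e_t(x)\leq C(1+\|H(x)\|^2)$.
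\end{proof}

Define the linear contraction $\Theta:\mL\to\mV$ by
$$
\Theta(u)_t(F):=\int F(x_t,\mu_t)u_t(x)\nu(\dif x).
$$
By the Kallianpur-Striebel formula, the unnormalized filter $\tP^\e$ and the filter $\pi^\e_t(F)=\mE[F(X_t,\mu_t)|\mathscr F^{Y^\e}_t]$ are
\begin{equation}\label{ks}
\tP^\e=\Theta(\Lambda^\e),\qquad\pi^\e=\Theta(\Lambda^\e/Z^\e),
\end{equation}
evaluated at $w=\tilde W^\e$. In the setting of \cite{qz} they are the solutions of the space-distribution dependent Zakai and Kushner-Stratonovich equations. We write $\pi^0:=\Theta(1)$, that is, $\pi^0_t=\mu_t\otimes\delta_{\mu_t}$.

The law of $\tilde W^\e$ under $\tQ^\e$ is $\bP$, and its law under $\mQ$ is $\bP^\e:=Z^\e_T\bP$. So all proofs can be carried out under $\bP$ and $\bP^\e$. The symbol $\bR^\e$ stands for either of these two measures. For every event $A$ and every $\varrho>0$,
\begin{equation}\label{chg}
\bP^\e(A)\leq\varrho\bP(A)+\bP^\e(Z^\e_T>\varrho).
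\end{equation}

We need the Zakai equation only for $F\in C_c^2(\mR^n)$. Let $\mathcal A_sF:=b_1\cdot\nabla F+\frac12\mathrm{tr}(\sigma_1\sigma_1^*\nabla^2F)$, with coefficients evaluated at $(s,\cdot,\mu_s)$. Then
\begin{equation}\label{zak}
\tP^\e_t(F)=F(x_0)+\int_0^t\tP^\e_s(\mathcal A_sF)\dif s+\sqrt\e\int_0^t\tP^\e_s(Fh(s,\cdot))\cdot\dif w_s.
\end{equation}
The usual derivation applies. Under $\tQ^\e$, It\^o's formula for $\Lambda^\e_t(X)F(X_t)$ gives integrals in $\dif s$, $\dif B$ and $\dif\tilde W^\e$. Their integrands are bounded by the integrable variable $C\sup_t\Lambda^\e_t(X)$. Conditioning on $\tilde W^\e$ removes the $\dif B$ integral and commutes with the other two. This is standard for bounded integrands \cite[Chapter 3]{bc}, and it extends to ours by truncation and the BDG inequality in $L^1$.

\subsection{Three estimates}
The first estimate controls the error made by truncating the likelihood.

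\begin{lemma}\label{tru}
Let $g$ be a $[0,\infty]$-valued measurable function of the signal path, and set
$$
D^\e(g):=\int_{\{\|H\|>0\}}\bar\Phi\Big(\frac g{\sqrt\e\|H\|}-\frac{\sqrt\e\|H\|}2\Big)\dif\nu.
$$
Then for $\delta>0$,
\begin{equation}\label{tru1}
\bP\big(\|(\Lambda^\e-e^g)^+\|_\mL>\delta\big)\leq D^\e(g)/\delta.
\end{equation}
If $\nu(e^g)<\infty$, then for every event $A$,
\begin{equation}\label{tru2}
\bP^\e(A)\leq\nu(e^g)\bP(A)+D^\e(g).
\end{equation}
\end{lemma}
\begin{proof}
Fix $x$ and put $a:=\sqrt\e\|H(x)\|$. If $a=0$, then $\Lambda^\e(x)=1\leq e^{g(x)}$. Otherwise $G^\e_T(x)$ has law $N(a^2/2,a^2)$ under $\Lambda^\e_T(x)\bP$, so
$$
\bE(\Lambda^\e_T-e^g)^+\leq\bE[\Lambda^\e_T;G^\e_T>g]=\bar\Phi(g/a-a/2).
$$
Thus the continuous submartingale $\nu((\Lambda^\e_t-e^g)^+)$ has terminal mean at most $D^\e(g)$, and Doob's inequality gives \eqref{tru1}. For \eqref{tru2}, use $Z^\e_T\leq\nu(e^g)+\nu((\Lambda^\e_T-e^g)^+)$.
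\end{proof}

The second estimate is a lower bound in terms of the one-dimensional tails
$$
\ell(r):=1-\log\sup_{\|\psi\|=1}\nu(\la H,\psi\ra\geq r).
$$

\begin{lemma}\label{tes}
For each $\eta>0$ there is $c_\eta>0$ such that, for all $\e\in(0,1)$, $r>0$ and $\varrho\geq1$,
$$
\bP^\e(Z^\e_T>\varrho)\geq c_\eta\exp\Big\{-\frac{1+\eta}2\Big(\frac{\sqrt\e r}2+\frac{\ell(r)+\log(2\varrho)}{\sqrt\e r}\Big)^2\Big\}.
$$
\end{lemma}
\begin{proof}
We may assume $l:=\ell(r)<\infty$. Choose a unit vector $\psi$ with $\nu(\la H,\psi\ra\geq r)\geq e^{-l}$. Put
$$
a:=\sqrt\e r,\quad l':=l+\log(2\varrho),\quad z:=\frac a2+\frac{l'}a,\quad A:=\Big\{\int_0^T\psi\cdot\dif w\geq z\Big\}.
$$
Under $\bP^\e$, the integral has the law of $\sqrt\e\la H,\psi\ra$ plus an independent standard normal variable. Hence $\bP^\e(A)\geq e^{-l}\bar\Phi(z-a)$. For $u\geq z$ we have $e^{-u^2/2}\leq e^{-l'}e^{-(u-a)^2/2}$, so
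$$
\varrho\bP(A)=\varrho\bar\Phi(z)\leq\tfrac12e^{-l}\bar\Phi(z-a).
$$
By \eqref{chg}, $\bP^\e(Z^\e_T>\varrho)\geq\frac12e^{-l}\bar\Phi(z-a)$. Choose $c_\eta$ with $\bar\Phi(u)\geq2c_\eta e^{-(1+\eta)u^2/2}$ on $\mR$. Since $(z-a)^2/2=z^2/2-l'$ and $l'\geq l$, the claim follows.
\end{proof}

The third estimate says that the mass can hardly become large unless the normalized filter leaves a given ball. Put $O_K:=\{(x,\mu)\in\mS:|x|<K\}$.

\begin{lemma}\label{esc}
For every $\varrho>1$,
\begin{equation}\label{esc1}
\bP^\e(Z^\e_T>\varrho)\leq\varrho\,\bR^\e\Big(\sup_tZ^\e_t\geq\varrho\Big).
\end{equation}
For all $K>|x_0|$, $\delta\in(0,1)$ and $\beta>0$ there is $\varrho>1$ such that, for all $\e$,
\begin{equation}\label{esc2}
\bP^\e(Z^\e_T>\varrho)\leq\varrho\,\bR^\e\Big(\inf_t\pi^\e_t(O_K)<\delta\Big)+\varrho e^{-\beta/\e}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau:=\inf\{t\leq T:Z^\e_t\geq\varrho\}$. The density process $Z^\e$ is continuous. Hence $\bP^\e(A)=\varrho\bP(A)$ for every $A\in\mathscr W_\tau$ contained in $\{\tau\leq T\}$. This proves \eqref{esc1}.

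Take $F\in C^2_c(\mR^n)$ with $1_{\{|x|<K\}}\leq F\leq1$, and let $\varsigma:=\inf\{t\leq T:\pi^\e_t(F)<\delta\}$. Splitting $\{\tau\leq T\}$ according to whether $\varsigma<\tau$, we get
$$
\bP^\e(Z^\e_T>\varrho)\leq\varrho\,\bR^\e\Big(\inf_t\pi^\e_t(O_K)<\delta\Big)+\varrho\bP(\tau\leq T\wedge\varsigma).
$$
By \eqref{zak} and It\^o's formula, for $t\leq T\wedge\varsigma$,
$$
\log\tP^\e_t(F)\leq\int_0^t\frac{\pi^\e_s(\mathcal A_sF)}{\pi^\e_s(F)}\dif s+\sqrt\e\int_0^t\frac{\pi^\e_s(Fh(s,\cdot))}{\pi^\e_s(F)}\cdot\dif w_s.
$$
Both integrands are bounded by a constant $C_0$ which does not depend on $\e$ or $\varrho$. On $\{\tau\leq T\wedge\varsigma\}$ we have $\tP^\e_\tau(F)\geq\delta\varrho$. For large $\varrho$, the exponential martingale inequality therefore gives
$$
\bP(\tau\leq T\wedge\varsigma)\leq\exp\Big\{-\frac{(\log(\delta\varrho)-C_0T)^2}{2\e C_0^2T}\Big\}\leq e^{-\beta/\e}.
$$
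This proves \eqref{esc2}.
\end{proof}

\section{The large deviation principles}\label{main}

In this section, we state the main results. Each of them holds both under $\mQ$ and under $\tQ^\e$.

Let $\mD$ be the set of $\psi\in\mH$ with $e^{\cK\psi}\in\mL$. For $\psi\in\mD$ put
$$
\tP^{0,\psi}_t(F):=\mE\Big[F(X_t,\mu_t)\exp\int_0^th(s,X_s)\cdot\psi(s)\dif s\Big],\qquad\pi^{0,\psi}_t:=\frac{\tP^{0,\psi}_t}{\tP^{0,\psi}_t(1)},
$$
and define
\begin{align*}
I_1(\zeta)&:=\inf\{\tfrac12\|\psi\|^2:\psi\in\mD,\ \tP^{0,\psi}=\zeta\},\\
I_2(\zeta)&:=\inf\{\tfrac12\|\psi\|^2:\psi\in\mD,\ \pi^{0,\psi}=\zeta\}.
\end{align*}
In the setting of \cite{qz}, these are the rate functions of that paper, by \cite[Lemmas 5.2 and 6.1]{qz}. The \emph{critical level} is
$$
\gamma:=\sup_{\varrho\geq1}\ \liminf_{\e\to0}\big(-\e\log\mQ(\tP^\e_T(1)>\varrho)\big)\in[0,\infty].
$$
Note that $\mQ(\tP^\e_T(1)>\varrho)=\bP^\e(Z^\e_T>\varrho)$.

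\begin{theorem}\label{t1}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.

$(i)$ $\mD$ contains every $\psi$ with $\frac12\|\psi\|^2<\gamma$. In the total variation topology, $\{\tP^\e\}$ and $\{\pi^\e\}$ satisfy the LDP below the level $\gamma$, with rate functions $I_1$ and $I_2$.

$(ii)$ If one of the two families satisfies the LDP below a level $\gamma'$ in the weak topology, with any rate function, then $\gamma'\leq\gamma$.

In particular, each family satisfies an LDP, in either topology, if and only if $\gamma=\infty$.
\end{theorem}

The next theorem expresses $\gamma$ through $\lambda_*=\sup\{\lambda\geq0:\nu(e^{\lambda\|H\|})<\infty\}$.

\begin{theorem}\label{t2}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.

$(i)$ We have $\gamma\geq\lambda_*^2/2$. Hence $\{\tP^\e\}$ and $\{\pi^\e\}$ satisfy the LDP in total variation, with rate functions $I_1$ and $I_2$, provided that
\begin{equation}\label{mom}
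\mE\exp\Big[\lambda\Big(\int_0^T|h(t,X_t)|^2\dif t\Big)^{1/2}\Big]<\infty\quad\text{for all }\lambda>0.
\end{equation}

$(ii)$ If $(\mathbf H_3)$ also holds, then $\gamma=\lambda_*^2/2$. In that case \eqref{mom} is necessary for either family to satisfy an LDP, even in the weak topology.
\end{theorem}

Without $(\mathbf H_3)$ we do not claim an explicit formula for $\gamma$. To treat speeds slower than $1/\e$, set
$$
L(r):=1-\log\nu(\|H\|\geq r),\qquad\Gamma(\e):=\frac12\inf_{r>0}\Big(\frac{\sqrt\e r}2+\frac{L(r)}{\sqrt\e r}\Big)^2.
$$
The function $L$ is nondecreasing, $L\geq1$, and $\lambda_*=\liminf_{r\to\infty}L(r)/r$.

\begin{theorem}\label{t3}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and $\lambda_*=0$. Then $\Gamma(\e)\to\infty$ and $\e\Gamma(\e)\to0$. For every $\delta\in(0,2)$,
$$
\lim_{\e\to0}\frac1{\Gamma(\e)}\log\mQ\big(\|\pi^\e-\pi^0\|_{\TV}>\delta\big)=-1.
$$
The same holds with $\tP^\e$ in place of $\pi^\e$, and with $\tQ^\e$ in place of $\mQ$.
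\end{theorem}

\begin{theorem}\label{t4}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. Let $v_\e\to\infty$ and $\e v_\e\to0$. Then each of the families
$$
\frac{\tP^\e-\pi^0}{\sqrt{\e v_\e}},\qquad\frac{\pi^\e-\pi^0}{\sqrt{\e v_\e}}
$$
satisfies an LDP with speed $v_\e$ in $(\mV,\|\cdot\|_{\TV})$ if and only if $v_\e/\Gamma(\e)\to0$. Their rate functions are then
\begin{align*}
J_1(\zeta)&:=\inf\{\tfrac12\|\psi\|^2:\zeta=\Theta(\cK\psi)\},\\
J_2(\zeta)&:=\inf\{\tfrac12\|\psi\|^2:\zeta=\Theta(\cK\psi-\nu(\cK\psi))\}.
\end{align*}
\end{theorem}

\section{Proof of Theorem \ref{t1}}\label{p1}

We first show that, below the level $\gamma$, signal paths with large $\|H\|$ are negligible. Lemma \ref{ui1} does this for the controlled likelihood and Lemma \ref{ui2} for the random one.

\begin{lemma}\label{ui1}
We have
\begin{equation}\label{weak}
\sqrt{2\gamma}\leq\liminf_{r\to\infty}\ell(r)/r.
\end{equation}
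Consequently, if $0<R<\sqrt{2\gamma}$, then
$$
\lim_{K\to\infty}\ \sup_{\psi\in S_R}\ \sup_{t\leq T}\ \nu\big(e^{(\cK\psi)_t}1_{\{\|H\|>K\}}\big)=0.
$$
\end{lemma}
\begin{proof}
Let $\e\to0$ and then $\eta\to0$ in Lemma \ref{tes}. For all $r$ and $\varrho$ this gives
$$
\limsup_{\e\to0}\big(-\e\log\bP^\e(Z^\e_T>\varrho)\big)\leq\frac12\Big(\frac{\ell(r)+\log(2\varrho)}r\Big)^2.
$$
Taking the lower limit as $r\to\infty$ proves \eqref{weak}.

Choose $p>1$ and $\lambda$ with $pR<\lambda<\sqrt{2\gamma}$. By \eqref{weak}, $\nu(\la H,\psi\ra\geq r)\leq Ce^{-\lambda r}$ for all unit vectors $\psi$ and all $r>0$. So $\nu(e^{p\la H,\psi\ra})$ is bounded on $S_R$. Since $\psi1_{[0,t]}\in S_R$ for $\psi\in S_R$, H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{ui2}
Let $0<R<\sqrt{2\gamma}$ and $\delta>0$. For all sufficiently large $K$,
$$
\limsup_{\e\to0}\e\log\bP\big(\|\Lambda^\e1_{\{\|H\|>K\}}\|_\mL>\delta\big)\leq-R^2/2.
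$$
\end{lemma}
\begin{proof}
Fix $R'\in(R,\sqrt{2\gamma})$ and put $\theta:=R/R'$. By the definition of $\gamma$, there is $\varrho\geq1$ such that for small $\e$,
\begin{equation}\label{tight}
\bP(Z^\e_T>\varrho)\leq\bP^\e(Z^\e_T>\varrho)<\bar\Phi(R'/\sqrt\e).
\end{equation}
Let $A:=\{\|H\|>K\}$, with $K$ so large that $2\varrho^\theta\nu(A)^{1-\theta}\leq\delta/2$. We may assume $\nu(A)>0$. Fix an $\e$ satisfying \eqref{tight}, and set $V_t:=\nu(\Lambda^\e_t1_A)\leq Z^\e_t$.

{\bf Step 1.} We prove that $\bP(V_T>\delta/2)\leq\bar\Phi(R/\sqrt\e)$.

We have $\bE[V_T|\xi_1,\dots,\xi_N]=z_N(\xi_1,\dots,\xi_N)$, where
$$
z_N(y):=\int_A\exp\Big\{\sum_{k\leq N}\Big(\sqrt\e\la H,e_k\ra y_k-\frac\e2\la H,e_k\ra^2\Big)\Big\}\dif\nu,\qquad y\in\mR^N.
$$
This function is at most $e^{|y|^2/2}$, and it is log-convex by H\"older's inequality. Hence the sets $A_1:=\{z_N\leq2\varrho\}$ and $A_2:=\{z_N\leq2\nu(A)\}$ are convex, and
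$$
\theta A_1+(1-\theta)A_2\subset\{z_N\leq2\varrho^\theta\nu(A)^{1-\theta}\}\subset\{z_N\leq\delta/2\}.
$$
Markov's inequality gives $\mathcal N(A_2)\geq1/2=\Phi(0)$. Since $z_N(\xi_1,\dots,\xi_N)\to V_T$ almost surely, \eqref{tight} gives $\mathcal N(A_1)\geq\Phi(R'/\sqrt\e)$ for large $N$. By Theorem \ref{ehr}, $\mathcal N(z_N\leq\delta/2)\geq\Phi(R/\sqrt\e)$. Letting $N\to\infty$, we get $\bP(V_T\leq\delta/2)\geq\Phi(R/\sqrt\e)$.

{\bf Step 2.} We pass to the supremum in time.

By Step 1 and \eqref{tight},
$$
\bE(V_T-\delta/2)^+\leq\varrho\bP(V_T>\delta/2)+\bE[Z^\e_T;Z^\e_T>\varrho]\leq(\varrho+1)e^{-R^2/(2\e)}.
$$
Doob's inequality for the submartingale $(V_t-\delta/2)^+$ gives the claim.
\end{proof}

\begin{proposition}\label{lik}
If $\frac12\|\psi\|^2<\gamma$, then $\psi\in\mD$. Under $\bP$ and under $\bP^\e$, the family $\{\Lambda^\e\}$ satisfies the LDP in $\mL$ below the level $\gamma$, with rate function
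$$
I_0(u):=\inf\{\tfrac12\|\psi\|^2:\psi\in\mD,\ e^{\cK\psi}=u\}.
$$
\end{proposition}
\begin{proof}
There is nothing to prove if $\gamma=0$, so let $\gamma>0$.

{\bf Step 1.} We construct continuous approximations.

For $0<R<\sqrt{2\gamma}$ and $K>0$, the map $\Psi_K(f):=1_{\{\|H\|\leq K\}}e^{f\wedge RK}$ is Lipschitz from $\mB_1$ to $\mL$. We claim that for every $\delta>0$ and all large $K$,
\begin{gather}
\sup_{\psi\in S_R}\|e^{\cK\psi}-\Psi_K(\cK\psi)\|_\mL\leq\delta,\label{a1}\\
\limsup_{\e\to0}\e\log\bP\big(\|\Lambda^\e-\Psi_K(G^\e)\|_\mL>\delta\big)\leq-R^2/2.\label{a2}
\end{gather}
Since $\cK\psi\leq R\|H\|$, \eqref{a1} follows from Lemma \ref{ui1}. For \eqref{a2}, let $g:=RK$ on $\{\|H\|\leq K\}$ and $g:=\infty$ elsewhere. Then
$$
\Lambda^\e-\Psi_K(G^\e)=\Lambda^\e1_{\{\|H\|>K\}}+(\Lambda^\e-e^g)^+.
$$
By \eqref{cher}, $D^\e(g)\leq\bar\Phi(R/\sqrt\e-\sqrt\e K/2)\leq e^{RK/2}e^{-R^2/(2\e)}$. So Lemma \ref{ui2} and \eqref{tru1} give \eqref{a2}.

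By \eqref{a1}, on the compact set $\cK S_R$ the map $f\mapsto e^f$ is a uniform limit of continuous $\mL$-valued maps. Thus $S_R\subset\mD$, and $\exp(\cK S_R)$ is compact in $\mL$. This set equals $\{I_0\leq R^2/2\}$. Indeed, a finite infimum in the definition of $I_0$ is taken over a closed affine subspace of $\mH$, so it is attained.

{\bf Step 2.} We prove the two bounds under $\bP$.

Let $\cF\subset\mL$ be closed and $0<R^2/2<\gamma\wedge\inf_\cF I_0$. Choose $\delta>0$ so that $\cF$ is at distance at least $3\delta$ from $\exp(\cK S_R)$, and choose $K$ as in Step 1. By \eqref{a1}, the closed set
$$
\cF':=\{f\in\mB_1:\mathrm{dist}(\Psi_K(f),\cF)\leq\delta\}
$$
does not meet $\cK S_R$. If $\Lambda^\e\in\cF$, then either $G^\e\in\cF'$ or the event in \eqref{a2} occurs. Lemma \ref{gau} yields $\limsup\e\log\bP(\Lambda^\e\in\cF)\leq-R^2/2$. Increasing $R$ gives the upper bound.

Next let $\|\psi\|<R<\sqrt{2\gamma}$, and let $\cO$ contain the open ball of radius $3\delta$ around $e^{\cK\psi}$. With $K$ as in Step 1, the set
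$$
\cO':=\{f\in\mB_1:\|\Psi_K(f)-\Psi_K(\cK\psi)\|_\mL<\delta\}
$$
is an open neighbourhood of $\cK\psi$. By \eqref{a1},
$$
\bP(\Lambda^\e\in\cO)\geq\bP(G^\e\in\cO')-\bP\big(\|\Lambda^\e-\Psi_K(G^\e)\|_\mL>\delta\big).
$$
Lemma \ref{gau} and \eqref{a2} give $\liminf\e\log\bP(\Lambda^\e\in\cO)\geq-\frac12\|\psi\|^2$.

{\bf Step 3.} We change the measure.

The upper bound under $\bP^\e$ follows from \eqref{chg} by letting $\e\to0$ and then $\varrho\to\infty$. For the lower bound, shrink $\cO$ around $e^{\cK\psi}$ so that $\nu(u_T)\geq c>0$ for all $u\in\cO$. Then $\bP^\e(\Lambda^\e\in\cO)\geq c\,\bP(\Lambda^\e\in\cO)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
$(i)$ The set $\{u\in\mL:u\geq0,\ \min_t\nu(u_t)>0\}$ contains $\Lambda^\e$ almost surely and contains $\{I_0<\infty\}$. On this set the maps $u\mapsto\Theta(u)$ and $u\mapsto\Theta(u/\nu(u))$ are continuous in total variation. So $(i)$ follows from \eqref{ks}, Proposition \ref{lik} and the contraction principle.

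$(ii)$ Let $I$ be the rate function in question, let $0<\beta<\gamma'$, and let $\mathcal C:=\{I\leq\beta\}$. This set is compact in the weak topology. We show that $\gamma\geq\beta$.

Suppose the family is $\{\tP^\e\}$. For large $\varrho$, the closed set $\{\zeta:\sup_t\zeta_t(1)\geq\varrho\}$ does not meet $\mathcal C$. The upper bound and \eqref{esc1} give $\gamma\geq\beta$.

Suppose the family is $\{\pi^\e\}$. The set $\{\zeta_t:\zeta\in\mathcal C,\ t\leq T\}$ is compact, hence tight. So there is $K>|x_0|$ such that all its members give mass at most $1/4$ to $\mS\setminus O_K$. Therefore
$$
\cF:=\Big\{\zeta\in\mU:\zeta_t(1)=1\text{ for all }t,\ \inf_t\zeta_t(O_K)\leq\tfrac12\Big\}
$$
does not meet $\mathcal C$. It is closed, because $(t,\zeta)\mapsto\zeta_t(O_K)$ is lower semicontinuous and $[0,T]$ is compact. The upper bound for $\cF$ and \eqref{esc2} with $\delta=1/2$ give $\gamma\geq\beta$.
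\end{proof}

\section{Proof of Theorem \ref{t2}}\label{p2}

The main point of this section is that, under $(\mathbf H_3)$, the tail of $\|H\|$ is matched on the logarithmic scale by the tail in a single direction.

\begin{proposition}\label{com}
Assume $(\mathbf H_3)$. For every $\eta\in(0,1)$ and all sufficiently large $r$,
$$
\ell((1-\eta)r)\leq(1+\eta)L(r).
$$
\end{proposition}
\begin{proof}
It suffices to prove $\ell((1-17\eta)r)\leq(1+\eta)L(r)$ for $\eta<1/17$. Take $\delta$ and $C_\eta$ from $(\mathbf H_3)$. We may assume $u:=L(r)<\infty$, and we note that $u\to\infty$ as $r\to\infty$. In this proof $H$ stands for $H(X)$.

{\bf Step 1.} We cut the signal into few pieces, none of them very short.

Extend $X$ as a constant after $T$. Set $\tau_0:=0$ and
$$
\tau_{k+1}:=(\tau_k+\delta)\wedge\inf\{t\geq\tau_k:|X_t-X_{\tau_k}|\geq\delta(1+|X_{\tau_k}|)\},\qquad\Delta_k:=\tau_{k+1}-\tau_k.
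$$
On $[\tau_k,\tau_{k+1}]$ we have $1+|X_t|\leq2(1+|X_{\tau_k}|)$. By $(\mathbf H_1)$, on this interval $(X_t-X_{\tau_k})/(1+|X_{\tau_k}|)$ is an It\^o process whose coefficients are bounded by a fixed constant. For small $s$, the event $\{\Delta_k\leq s\}$ forces its martingale part to reach modulus $\delta/2$ within time $s$. The exponential martingale inequality gives
$$
\mQ(\Delta_k\leq s|\mathscr F_{\tau_k})\leq Ce^{-2c_0/s}
$$
for some $c_0>0$. After enlarging $C$, this holds for all $s>0$. Hence $\mE[e^{c_0/\Delta_k}|\mathscr F_{\tau_k}]\leq C_0$, where $c_0$ and $C_0$ do not depend on $k$ or $r$.

Put $N:=\lceil u^{2/3}\rceil$ and $\Omega_0:=\{\sum_{k<N}1/\Delta_k\leq3u/c_0\}$. By Markov's inequality, for large $r$,
\begin{equation}\label{om}
\mQ(\Omega_0^c)\leq C_0^Ne^{-3u}\leq e^{-2u}.
\end{equation}
On $\Omega_0$ we have $\Delta_k\geq c_0/(3u)$ for all $k<N$. Also, by the Cauchy-Schwarz inequality, $\tau_N\geq c_0N^2/(3u)>T$ for large $r$.

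{\bf Step 2.} On $\Omega_0\cap\{\|H\|\geq r\}$ we approximate $H$ by a step function.

Let $q:=\lceil u^2\rceil$, so that $T/q\leq c_0/(3u)$ for large $r$. Let $\tau'_k$ be the smallest multiple of $T/q$ which is at least $\tau_k$. Define
$$
H'_t:=H_{\tau_k}\quad\text{for }t\in[\tau'_k,\tau'_{k+1})\cap[0,T].
$$
For such $t$, either $t\in[\tau_k,\tau_{k+1}]$, or $k+1<N$ and $t\in[\tau_{k+1},\tau_{k+2}]$. Applying $(\mathbf H_3)$ once or twice, we find $|H_t-H'_t|\leq3\eta|H'_t|+3C_\eta$. If $r$ is so large that $3C_\eta\sqrt T\leq\eta r$, then $\|H-H'\|\leq3\eta\|H'\|+\eta\|H\|$. Therefore
\begin{equation}\label{step}
\|H-H'\|\leq8\eta\|H\|.
\end{equation}

{\bf Step 3.} We count directions.

The function $H'$ lies in one of at most $(q+1)^N$ deterministic subspaces of $\mH$, each of dimension at most $mN$. The unit sphere of each has an $\eta$-net with at most $(3/\eta)^{mN}$ points. The union $\Sigma$ of these nets satisfies $\log|\Sigma|\leq Cu^{2/3}\log u$.

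On $\Omega_0\cap\{\|H\|\geq r\}$, some $\psi\in\Sigma$ satisfies $\la H',\psi\ra\geq(1-\eta)\|H'\|$. By \eqref{step}, this $\psi$ satisfies $\la H,\psi\ra\geq(1-17\eta)r$. Together with \eqref{om}, this gives
$$
\sum_{\psi\in\Sigma}\nu\big(\la H,\psi\ra\geq(1-17\eta)r\big)\geq e^{1-u}-e^{-2u}\geq e^{-u}.
$$
Thus $\ell((1-17\eta)r)\leq1+u+\log|\Sigma|\leq(1+\eta)u$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
$(i)$ Let $0<R<\lambda_*$, $g:=R\|H\|$, $\varrho:=2\nu(e^g)$ and $A:=\{Z^\e_T>\varrho\}$. Since $\bP(A)\leq\bP^\e(A)/\varrho$, \eqref{tru2} gives $\bP^\e(A)\leq2D^\e(g)$. By \eqref{cher} with $q=R/\sqrt\e$,
$$
D^\e(g)\leq e^{-R^2/(2\e)}\nu(e^{R\|H\|/2}).
$$
So $\gamma\geq R^2/2$, and we let $R\uparrow\lambda_*$.

$(ii)$ Proposition \ref{com} gives $\liminf\ell(r)/r\leq\liminf L(r)/r=\lambda_*$. By \eqref{weak}, $\gamma\leq\lambda_*^2/2$. The statements about the LDP follow from Theorem \ref{t1}.
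\end{proof}

\section{Proofs of Theorems \ref{t3} and \ref{t4}}\label{p3}

In this section, we assume $(\mathbf H_3)$ and truncate the likelihood at a height adapted to the tail of $\|H\|$. We begin with the size of $\Gamma$.

\begin{lemma}\label{gam}
For every $r>0$,
\begin{equation}\label{glow}
\Gamma(\e)\geq\min\{L(r),\ (2\e r^2)^{-1}\}.
\end{equation}
Moreover, $\Gamma(\e)/\log(1/\e)\to\infty$. The limit of $\e\Gamma(\e)$ exists in $[0,\infty]$, and it is zero if and only if $\lambda_*=0$.
\end{lemma}
\begin{proof}
For $a>0$ and $l\geq1$ we have $\frac12(a/2+l/a)^2\geq\max\{l,(2a^2)^{-1}\}$. Splitting the infimum in the definition of $\Gamma$ at $r$ gives \eqref{glow}. By Remark \ref{rem}, $\|H\|$ has all moments, so $L(r)/\log r\to\infty$. The second claim follows from \eqref{glow} with $r=\e^{-1/4}$.

Finally, $\e\Gamma(\e)=\frac12\inf_r(\e r/2+L(r)/r)^2$ decreases to $\frac12(\inf_rL(r)/r)^2$ as $\e\downarrow0$. Since $L\geq1$, this limit vanishes exactly when $\lambda_*=0$.
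\end{proof}

\begin{lemma}\label{ada}
For $0<\theta<1$ let $g_\theta:=\theta L(\|H\|)$. Then $\nu(e^{g_\theta})<\infty$ and
$$
D^\e(g_\theta)\leq\nu(e^{g_\theta})e^{-\theta^2\Gamma(\e)}.
$$
\end{lemma}
\begin{proof}
The definition of $L$ implies $\nu(L(\|H\|)\geq1+u)\leq e^{-u}$ for $u\geq0$, which proves the first claim.

Fix a path with $a:=\sqrt\e\|H\|>0$ and $g:=g_\theta<\infty$. Put $a':=a\wedge\sqrt{2g}$. Then
$$
\bar\Phi\Big(\frac ga-\frac a2\Big)\leq\exp\Big\{-\frac12\Big(\frac g{a'}-\frac{a'}2\Big)^2\Big\}=\exp\Big\{g-\frac12\Big(\frac g{a'}+\frac{a'}2\Big)^2\Big\}.
$$
The inequality follows from \eqref{cher} if $a'=a$, and otherwise its right side equals $1$. Since $L$ is nondecreasing, $g\geq\theta L(a'/\sqrt\e)$. Hence $\frac12(g/a'+a'/2)^2\geq\theta^2\Gamma(\e)$, and we integrate over $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The claims about $\Gamma$ are contained in Lemma \ref{gam}.

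{\bf Upper bound.} Fix $\theta\in(0,1)$ and write $g=g_\theta$. By dominated convergence, $f\mapsto e^{f\wedge g}$ is continuous on $\mB_1$, and it sends $0$ to $1$. So Lemma \ref{gau} gives, for some $\delta',c>0$ and all small $\e$,
$$
\bP\big(\|e^{G^\e\wedge g}-1\|_\mL>\delta/4\big)\leq\bP(\|G^\e\|_{\mB_1}\geq\delta')\leq e^{-c/\e}.
$$
Now $\Lambda^\e=e^{G^\e\wedge g}+(\Lambda^\e-e^g)^+$. By Lemmas \ref{tru} and \ref{ada},
$$
\bR^\e\big(\|\Lambda^\e-1\|_\mL>\delta/2\big)\leq C\big(e^{-c/\e}+e^{-\theta^2\Gamma(\e)}\big).
$$
Both $\|\tP^\e-\pi^0\|_{\TV}$ and $\|\pi^\e-\pi^0\|_{\TV}$ are at most $2\|\Lambda^\e-1\|_\mL$. Since $\e\Gamma(\e)\to0$, the upper bound follows by letting $\e\to0$ and then $\theta\uparrow1$.

{\bf Lower bound.} Fix $\eta\in(0,1)$ and $\varrho\geq1$. Choose $r_\e$ such that
$$
\frac12\Big(\frac{\sqrt\e r_\e}2+\frac{L(r_\e)}{\sqrt\e r_\e}\Big)^2\leq(1+\eta)\Gamma(\e).
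$$
Then $r_\e^{-2}\leq4\e\Gamma(\e)\to0$, so $r_\e\to\infty$. By Proposition \ref{com}, for small $\e$,
$$
\ell((1-\eta)r_\e)+\log(2\varrho)\leq(1+2\eta)L(r_\e).
$$
Lemma \ref{tes} with $r=(1-\eta)r_\e$ now yields
$$
\bP^\e(Z^\e_T>\varrho)\geq c_\eta\exp\Big\{-\frac{(1+\eta)^2(1+2\eta)^2}{(1-\eta)^2}\Gamma(\e)\Big\}.
$$
As $\eta$ is arbitrary,
\begin{equation}\label{low}
\liminf_{\e\to0}\Gamma(\e)^{-1}\log\bP^\e(Z^\e_T>\varrho)\geq-1\quad\text{for every }\varrho\geq1.
\end{equation}

For $\tP^\e$, note that $\sup_tZ^\e_t\geq3$ implies $\|\tP^\e-\pi^0\|_{\TV}\geq2$. So \eqref{low} and \eqref{esc1} give the lower bound.

For $\pi^\e$, choose $\delta''>0$ with $2(1-2\delta'')>\delta$, and $K>|x_0|$ with $\inf_t\pi^0_t(O_K)\geq1-\delta''$. Then $\inf_t\pi^\e_t(O_K)<\delta''$ implies $\|\pi^\e-\pi^0\|_{\TV}>\delta$. We conclude by \eqref{low} and \eqref{esc2} with $\beta=1$, since $\e\Gamma(\e)\to0$.
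\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $\kappa:=\sqrt{\e v_\e}$, so that $\kappa\to0$.

{\bf Sufficiency.} Suppose $v_\e/\Gamma(\e)\to0$. We call a random quantity \emph{negligible} if, for every $\delta>0$, the probability $p_\e$ that its norm exceeds $\delta$ satisfies $v_\e^{-1}\log p_\e\to-\infty$. Adding a negligible term does not affect an LDP with speed $v_\e$ \cite[Theorem 4.2.13]{dz}.

We first work under $\bP$. The difference $G^\e/\kappa-M/\sqrt{v_\e}$ is deterministic. It tends to $0$ in $\mB_2$, because $\nu(\|H\|^4)<\infty$. So $G^\e/\kappa$ satisfies the LDP in $\mB_2$ with speed $v_\e$ and rate function \eqref{J}.

Take $g:=g_{1/8}$. Then $g\geq1/8$ and $\nu(e^{4g})<\infty$. Considering $|u|\leq1/8$ and $|u|>1/8$ separately, we see that $|e^{u\wedge g}-1-u|\leq Ce^g|u|^{3/2}$ for all $u\in\mR$. Set $U^\e:=(\Lambda^\e-1)/\kappa$. By H\"older's inequality,
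$$
\|U^\e-G^\e/\kappa\|_\mL\leq C\kappa^{1/2}\|G^\e/\kappa\|_{\mB_2}^{3/2}+\kappa^{-1}\|(\Lambda^\e-e^g)^+\|_\mL.
$$
The first term is negligible by the LDP for $G^\e/\kappa$. By Lemmas \ref{tru} and \ref{ada}, the second exceeds $\delta$ with probability at most $C\e^{-1/2}e^{-\Gamma(\e)/64}$. It is negligible as well, since $v_\e$ and $\log(1/\e)$ are both $o(\Gamma(\e))$. So $U^\e$ satisfies the LDP in $\mL$ with speed $v_\e$ and rate function \eqref{J}.

The same LDP holds under $\bP^\e$. The upper bound follows from \eqref{tru2} and Lemma \ref{ada}. For the lower bound, if $U^\e$ lies in a fixed bounded set, then $Z^\e_T=1+\kappa\nu(U^\e_T)\geq1/2$ for small $\e$.

Finally,
$$
\frac{\tP^\e-\pi^0}\kappa=\Theta(U^\e),\qquad\frac{\pi^\e-\pi^0}\kappa=\Theta\Big(\frac{U^\e-\nu(U^\e)}{1+\kappa\nu(U^\e)}\Big).
$$
When $\kappa\|U^\e\|_\mL\leq1/2$, dropping the last denominator changes the norm by at most $4\kappa\|U^\e\|_\mL^2$. So this change is negligible, and the contraction principle gives the two LDPs.

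{\bf Necessity.} Suppose $\Gamma(\e)\leq C_0v_\e$ along a sequence $\e\to0$. Then $\e\Gamma(\e)\to0$ along it, so $\lambda_*=0$ by Lemma \ref{gam}. By Theorem \ref{t3}, along this sequence either rescaled family has norm greater than $1/\kappa$ with probability at least $e^{-(C_0+o(1))v_\e}$. If an LDP held, its level set at height $C_0+1$ would be bounded. Since $1/\kappa\to\infty$, the same probability would be at most $e^{-(C_0+1+o(1))v_\e}$. This is a contradiction.
\end{proof}

\section{Examples}\label{ex}

We close with examples of each regime.

\begin{example}
Let $\sigma_1$ be bounded and $|h(t,x)|\leq C(1+|x|^p)$ with $0\leq p<2$. By Gronwall's lemma and the exponential martingale inequality, $\sup_t|X_t|$ has a Gaussian tail. So \eqref{mom} holds, and both filters satisfy the LDP in total variation. No continuity of $h$ is needed. This covers the Kalman-Bucy filter and its linear mean-field version.
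\end{example}

\begin{example}
Let $X=B$ be one-dimensional and $h(t,x)=x^k$ with $k\geq2$. Then $\|H\|=\|B\|_{L^{2k}}^k$. Schilder's theorem gives $L(r)\sim c_kr^{2/k}$, where
$$
c_k:=\inf\Big\{\frac12\int_0^T|\dot\phi|^2\dif t:\ \phi(0)=0,\ \|\phi\|_{L^{2k}}=1\Big\}\in(0,\infty).
$$
For the quadratic sensor, $\lambda_*=c_2$. The LDP holds below the level $c_2^2/2$ and below no higher level.

For $k\geq3$ we have $\lambda_*=0$. Near-minimizers in the definition of $\Gamma$ tend to infinity, so $L(r)$ may be replaced there by $c_kr^{2/k}$. Minimizing gives
$$
\Gamma(\e)\sim\frac12\Big(\frac{k-1}{k-2}\Big)^2\Big(\frac{2(k-2)c_k}k\Big)^{k/(k-1)}\e^{-1/(k-1)}.
$$
In particular, for the cubic sensor and every $\delta\in(0,2)$,
$$
\lim_{\e\to0}\sqrt\e\log\mQ\big(\|\pi^\e-\pi^0\|_{\TV}>\delta\big)=-2(2c_3/3)^{3/2}.
$$
\end{example}

\begin{example}
Let $\dif X_t=X_t\dif B_t$, $x_0=1$ and $h(t,x)=x$. Then $L(r)\sim(\log r)^2/(2T)$. For the upper bound on the tail, use $\|H\|\leq\sqrt Te^{\sup_tB_t}$. For the lower bound, make $B_{T-s}$ large, keep $B$ within distance $1$ of this value afterwards, and let $s\downarrow0$.

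Put $u:=(\log\e)^2/(8T)$. Taking $r=\sqrt{2u/\e}$ in the definition of $\Gamma$ gives $\Gamma(\e)\leq(1+o(1))u$. Taking $r=\e^{-1/2+\eta}$ in \eqref{glow} and letting $\eta\downarrow0$ gives the reverse bound. Hence, for $\delta\in(0,2)$,
$$
\log\mQ\big(\|\pi^\e-\pi^0\|_{\TV}>\delta\big)\sim-\frac{(\log\e)^2}{8T}.
$$
So the boundedness of the sensor in \cite{qz} cannot simply be replaced by a Lipschitz condition.
\end{example}

\end{document}
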